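# Estimation Error Guarantees for Poisson Denoising with Dictionaries Learned from Overlapping Patches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Patch-based denoisers learn a dictionary from all overlapping patches of one noisy image and then average the fitted patches. Existing error guarantees require independent, hence disjoint, patches, and they charge for all $mp$ entries of a dictionary with $p$ atoms of $m$ pixels. We analyze the overlapping procedure itself. For an $N$-pixel image and at most $k$ atoms per patch, we show that the per-pixel error of its global optimizer exceeds $1+\varepsilon$ times the best patch approximation error by a term of order $k/m+kp/N$, up to the noise level and logarithmic factors. No incoherence, randomness of supports, or minimum rate is assumed. An atom therefore costs $k$ degrees of freedom instead of $m$. For sufficiently overcomplete dictionaries with $p\le N/m$, this rate is minimax optimal up to logarithms and equals the rate for a known dictionary. We also show that the factor $k$ cannot be replaced by any power of $\log N$.**

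## I. Introduction

In photon-limited imaging, each pixel records a count whose mean is the unknown brightness at that pixel. Fix a spatial dimension $d$ and integers $w\ge1$, $M\ge2$. We index the $N=(Mw)^d\ge3$ pixels by $\mathbb T=(\mathbb Z/Mw\mathbb Z)^d$ and observe independent counts
$$y_i\sim\mathrm{Poi}(x_i^*),\qquad 0\le x_i^*\le X_{\max},\qquad i\in\mathbb T. \tag{1}$$
The task is to estimate $x^*$.

### A. Exploiting Patch Structure in Poisson Denoising

Let $B=\{0,\dots,w-1\}^d$ and $m=w^d$. The patch of an image $x$ at position $t$ is $P_tx=(x_{t+i})_{i\in B}$. The *patch matrix* $\mathcal Px$ is the $m\times N$ matrix with columns $P_tx$. K-SVD denoising [2] and its Poisson counterparts [3], [4] fit $\mathcal Py$ using the product of a dictionary $D\in\mathbb R^{m\times p}$ and a sparse matrix $A$. They then turn the matrix $U$ of fitted patches $u_t$ into an image by averaging:
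$$\mathrm{av}(U)=\frac1m\sum_{t\in\mathbb T}P_t^Tu_t .$$

To justify such methods, Soni and Haupt [1] studied a matrix of *independent* counts whose mean has a sparse factorization. An image supplies only $n=N/m$ disjoint patches. With $k$ atoms per patch, their per-pixel bound is then of order
$$X_{\max}\Big(\frac km+\frac{mp}{N}\Big)\log N. \tag{2}$$
Later work extended this bound and showed that both terms are needed when the columns are unrelated [5]–[7].

The procedures used in practice lie outside this theory, because every count occurs $m$ times in $\mathcal Py$. Overlap multiplies the number of training patches by $m$ but adds no photons. We ask whether it nevertheless makes the dictionary cheaper to learn.

### B. Our Approach

We show that $mp$ in (2) can be replaced by $kp$, at the price of further logarithmic factors. This does not follow by reusing (2). Averaging it over shifted tilings leaves it unchanged, and applying it to smaller sub-patches of optimized size gives only $k/m+\sqrt{kp/N}$. For bounded $k$, $p\asymp m$ and $N=m^2$, bound (2) is of order $1$, the sub-patch bound is of order $m^{-1/2}$, and ours is of order $m^{-1}$, ignoring logarithms.

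The proof shows that $\mathrm{av}(DA)$ has a short description even when $D$ does not. The description contains about $k$ random linear measurements of each atom, together with the codes of a few patches in each part of the image. We decode it against a prior, obtained from Brouwer's fixed point theorem, under which no short description can be very informative.

### C. Related Efforts on Overlapping Patches

Batenkov, Romano and Elad [8] describe the signals whose overlapping patches are all sparse in a *given* dictionary, and observe that overlap removes degrees of freedom. Epitomes [9] reduce the parameter count by imposing shift structure on the dictionary, whereas we impose none. When all patches lie in one unknown subspace, denoising under shift invariance [10], [11] gives sharper and computationally efficient results. For exactly repeated patches, the saving is related to the link between substring counts and Lempel–Ziv compression [12]. We know of no earlier risk bound that benefits from overlap for a general unknown sparse dictionary.

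Our random measurement lemma builds on the analysis of random convolutions and Fourier samples in [13], [14]. Our choice of radii is the ball-growing argument familiar from graph partitioning.

### D. Organization and Notation

Section II states the results and Section III proves them. Section IV discusses their scope, and Section V concludes.

We write $a\preceq b$ if $a\le C(\log N)^Cb$. The constants $C,c>0$ depend only on $d$. The number of nonzero entries of $A$ is $\|A\|_0$, and $\#$ denotes cardinality. For a matrix with $m$ rows we put $|U|=\|U\|_F/\sqrt m$. With this norm $\mathcal P$ is an isometry and $\mathrm{av}$ is its adjoint, so
$$\mathrm{av}(\mathcal Px)=x,\qquad \|\mathrm{av}(U)\|_2\le|U|. \tag{3}$$

## II. Main Results

Let $1\le k\le m$ and $k\le p\le N$. Let $\mathcal F_{p,k}$ be the set of pairs $(D,A)\in\mathbb R^{m\times p}\times\mathbb R^{p\times N}$ in which each column of $A$ has at most $k$ nonzero entries. Define
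$$\mathrm{df}(A)=kp+\frac{N+\|A\|_0}{m}.$$
Our estimators search over an arbitrary nonempty compact set $\mathcal F\subseteq\mathcal F_{p,k}$. This allows quantized, nonnegative or otherwise structured factors. It also covers the clustered low-rank model of [3], where $K$ clusters of rank $k$ give $p=Kk$.

**Theorem II.1.** *There is $\Lambda=C(\log N)^C$ such that the following holds. Let $0<\varepsilon\le1$ and $\lambda\ge\Lambda(1+X_{\max})/\varepsilon$, and set*
$$(\widehat D,\widehat A)\in\arg\min_{(D,A)\in\mathcal F}\ \|\mathcal Py-DA\|_F^2+\lambda\|A\|_0,\qquad \widehat x=\mathrm{av}(\widehat D\widehat A). \tag{4}$$
*Then, for every $x^*\in[0,X_{\max}]^N$,*
$$\mathbb E\|\widehat x-x^*\|_2^2\le\min_{(D,A)\in\mathcal F}\Big\{(1+\varepsilon)\,|\mathcal Px^*-DA|^2+12\lambda\,\mathrm{df}(A)\Big\}.$$
*If the penalty is omitted from (4), the bound holds with $kp+n+kn$ in place of $\mathrm{df}(A)$.*

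The theorem does not require the model to be correct, and its constants do not depend on the size or conditioning of the factors. Since $\mathrm{df}(A)/N\le kp/N+2k/m$, the dictionary term is dominated by the coding term whenever $p\le n$.

The methods of [3], [4] use the Poisson likelihood and model the logarithms of the rates. They admit a similar guarantee. Let $\mathrm K(x,z)=\sum_i\big(x_i\log(x_i/z_i)-x_i+z_i\big)$ be the Poisson Kullback–Leibler divergence, and let exponentials act entrywise.

**Corollary II.1.** *Suppose $e^{DA}\ge\beta>0$ entrywise on $\mathcal F$. Let $0<\varepsilon\le 1$ and $\lambda\ge\Lambda(1+X_{\max})/(\varepsilon\beta)$. Let $(\widehat D,\widehat A)$ minimize*
$$\sum_{i,t}\Big(e^{(DA)_{i,t}}-y_{t+i}\,(DA)_{i,t}\Big)+\lambda\|A\|_0$$
*over $\mathcal F$, and put $\widehat x=\mathrm{av}(e^{\widehat D\widehat A})$. Then, for every $x^*\in[0,X_{\max}]^N$,*
$$\mathbb E\,\mathrm K(x^*,\widehat x)\le\min_{(D,A)\in\mathcal F}\Big\{\frac{1+\varepsilon}{m}\,\mathrm K(\mathcal Px^*,e^{DA})+12\lambda\,\mathrm{df}(A)\Big\}.$$

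The floor $\beta$ constrains only the candidates. The true rates may vanish.

To assess optimality, let $\mathcal X_{p,k}$ be the set of $x\in[0,X_{\max}]^N$ with $\mathcal Px=DA$ for some $(D,A)\in\mathcal F_{p,k}$. Its minimax risk is
$$R^*=\inf_{\widehat x}\ \sup_{x^*\in\mathcal X_{p,k}}\ \frac{\mathbb E\|\widehat x-x^*\|_2^2}{N}.$$

**Theorem II.2.** *If $p\ge2^dm$, then for every $X_{\max}>0$,*
$$c\,X_{\max}\min\Big\{\frac km+\frac pN,\ X_{\max}\Big\}\ \le\ R^*\ \preceq\ X_{\max}\min\Big\{\frac km+\frac{kp}N,\ X_{\max}\Big\}.$$
*Without the term $p/N$, the lower bound holds even for one fixed, known dictionary.*

This determines the minimax risk up to logarithms, at every light level, when $p\le n$ or when $k$ is polylogarithmic in $N$. In the first case, not knowing the dictionary costs only logarithmic factors.

If the $m$ copies of each pixel carried independent noise, the bound of [1] with $N$ columns would give the rate $k/m+p/N$. It is tempting to conjecture that this is always the true rate. It is not.

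**Proposition II.1.** *Let $X_{\max}=1$ and $N=m^2$. For all large $w$ there are $k$ and $p\ge2^dm$ with $k/m+p/N\le\exp(-(\log N)^c)$ and $R^*\ge c$.*

## III. Proofs of Main Results

The patches at positions in $B$ together cover $\Omega=\{0,\dots,2w-2\}^d$. For $v\in\mathbb R^\Omega$, let $Hv$ be the $m\times m$ matrix with columns $P_tv=(v_{t+i})_{i\in B}$, $t\in B$. Say that $t$ *covers* $i$ if $i-t\in B$, and let $\omega_i$ be the fraction of $t\in B$ that cover $i$. Then
$$\|v\|_\omega^2:=|Hv|^2=\sum_{i\in\Omega}\omega_iv_i^2 .$$

Lemma III.3 below supplies a probability $\pi$ on $B$. The *sampling matrix* of positions $t_1,\dots,t_j\in B$ is the $m\times j$ matrix $S$ whose $l$-th column is the $t_l$-th coordinate vector divided by $\sqrt{mj\pi(t_l)}$.

All our upper bounds rest on the following covering estimate.

**Lemma III.1.** *Let $1\le k\le p\le2N$ and $\sigma\ge0$, and put*
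$$\mathcal K_{p,k,\sigma}=\{\mathrm{av}(DA):(D,A)\in\mathcal F_{p,k},\ \|A\|_0\le m\sigma,\ |DA|\le1\}.$$
*For $0<u\le1$, the number $\mathcal N(u)$ of Euclidean balls of radius $u$ needed to cover this set satisfies*
$$\log\mathcal N(u)\preceq\frac{kp+n+\sigma}{u^2}.$$

*Proof:* We use Lemmas III.2 and III.3 and fact (F1) of Section III-E. It suffices to construct a cover of radius $6u$. The volume bound $N\log(3/u)$ is enough if $N$ is below a constant $N_0(d)$ or if $k/u^2>N$. So assume $N\ge N_0$ and $k/u^2\le N$.

Take $\Lambda_1$ from Lemma III.3 and the absolute constant $C_0\ge1$ from (7). Set
$$I=\lceil2\log_2N\rceil,\qquad\eta=\frac1{10I},\qquad\tau=\eta u,\qquad r=\Big\lceil\frac{88\,C_0\Lambda_1k\log N}{\tau^2}\Big\rceil\le N^2 .$$
Let $G$ be an $r\times m$ matrix of independent centered Gaussian entries of variance $1/r$.

*Step 1: tiles.* Each of the $m$ offsets in $B$ gives a partition of $\mathbb T$ into translates $o_b+B$, $b=1,\dots,n$. Let $U=DA$ be as in the definition of $\mathcal K_{p,k,\sigma}$. Write $k_{b,t}$ for the number of nonzero entries in column $o_b+t$ of $A$, and put $\bar k_b=\sum_t\pi(t)k_{b,t}\le k$.

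The average of $\sum_b\bar k_b$ over offsets is $\|A\|_0/m$. Hence some offset satisfies
$$\textstyle\sum_b\bar k_b\le\sigma. \tag{5}$$
At the cost of a factor $m$ in the covering number, we fix the offset and consider only pairs satisfying (5).

Let $U_b$ be the $m\times m$ block of $U$ on tile $b$. Write $U_b=H\bar c_b+E_b$, with $E_b$ orthogonal to the range of $H$. Every block of a patch matrix lies in that range, so $\mathrm{av}([E_1,\dots,E_n])=0$. For $\Psi(c)=\mathrm{av}([Hc_1,\dots,Hc_n])$, (3) therefore gives
$$\|\Psi(c)-\mathrm{av}(U)\|_2^2\le\textstyle\sum_b\|c_b-\bar c_b\|_\omega^2. \tag{6}$$

Put $s_b=\max\{|U_b|,n^{-1/2}\}$. Then $\sum_bs_b^2\le2$, $|E_b|\le s_b$ and $\|\bar c_b\|_\omega\le1$. Fix a $(u/\sqrt n)$-net $\mathcal C$ of the unit ball of $\|\cdot\|_\omega$, contained in that ball, with $\#\mathcal C\le(3N)^{2^dm}$.

*Step 2: messages and a prior.* A *message* $\mathfrak m$ consists of the following data.

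- For each tile, an integer $1\le j_b\le N^3$, positions $t_{b,1},\dots,t_{b,j_b}\in B$, and a threshold $T_b\in[0,N^6]\cap N^{-9}\mathbb Z$.
- For each $(b,l)$, a subset of $\{1,\dots,p\}$ of size at most $k$.
- Vectors $z_{b,l}\in\mathbb R^r$ obtained by rounding the vectors $D'a_{b,l}$ down to $N^{-9}\mathbb Z$. Here $D'$ is any single $r\times p$ matrix, each $a_{b,l}$ is supported on its listed subset, and all entries of $D'a_{b,l}$ lie in $[-N^2,N^2]$.

Let $J=\sum_bj_b\ge n$, and let $J'$ be the total size of the subsets. Given the first two items, the array $z$ is determined by the signs of $N^{O(1)}$ quadratic polynomials in $rp+J'$ variables. By (F1) it has at most $N^{O(rp+J')}$ possible values. Every integer, position, threshold, subset size and subset element has $N^{O(1)}$ possible values. We can therefore assign weights of total mass at most one with
$$\mathrm{wt}(\mathfrak m)\ge N^{-C_0(rp+J+J')}. \tag{7}$$

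A message and the matrix $G$ define candidate sets $F_b=\{c\in\mathcal C:\tilde f_b(c)\le T_b\}$, where
$$\tilde f_b(c)=\sum_{l=1}^{j_b}\frac{\|GP_{t_{b,l}}c-z_{b,l}\|_2^2}{mj_b\,\pi(t_{b,l})}.$$
Apply Lemma III.2 to the measure on $(F_1,\dots,F_n)$ induced by the weights and the law of $G$. We obtain a probability $Q\ge\frac12(\#\mathcal C)^{-n}$ on $\mathcal C^n$ such that, for every $c\in\mathcal C^n$,
$$\mathbb E_G\sum_{\mathfrak m}\mathrm{wt}(\mathfrak m)\prod_{b=1}^n\frac{\mathbf 1\{c_b\in F_b\}}{Q(F_b\mid c_1,\dots,c_{b-1})}\le2. \tag{8}$$
The prior $Q$ depends neither on $U$ nor on the realization of $G$.

*Step 3: admissible sequences.* Fix $U$. Given $c_1,\dots,c_{b-1}$, let $\mu_b$ be the conditional law of the $b$-th coordinate under $Q$, and define
$$h(\rho)=1-\log\mu_b\{c:\|c-\bar c_b\|_\omega\le\rho\},\qquad\rho_i=us_b(1+i/I),\quad0\le i\le I.$$
The ball of radius $\rho_0$ contains a point of $\mathcal C$, so the lower bound on $Q$ gives $1\le h(\rho_i)<N^2\le2^I$. Hence there is a first $i<I$ with $h(\rho_{i+1})\ge h(\rho_i)/2$.

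Put $h_b=h(\rho_i)$. Call the balls of radii $\rho_i$ and $\rho_{i+1}$ about $\bar c_b$ the *inner* and *outer* balls. Their $\mu_b$-masses are $e^{1-h_b}$ and at most $e^{1-h_b/2}$, respectively.

Call $c\in\mathcal C^n$ *admissible* if every $c_b$ lies in the inner ball determined by its predecessors. We claim that every admissible sequence satisfies
$$\textstyle\sum_bh_b\le h_0, \tag{9}$$
where $h_0\preceq(kp+n+\sigma)/u^2$ does not depend on $U$.

*Step 4: proof of (9).* Fix an admissible $c$. Neither $c$ nor the $\mu_b$ and $h_b$ depend on $G$. For each $b$, apply Lemma III.3 with
$$E=E_b/s_b,\qquad k_t=k_{b,t},\qquad h=h_b,\qquad j=j_b:=\lceil\Lambda_1(1+h_b/r)/\tau^2\rceil\le N^3,$$
and with $\mu$ equal to $\frac12(\mu_b+\delta_{c_b})$ translated by $-\bar c_b$. This yields positions $t_{b,l}$ and a sampling matrix $S_b$.

With probability at least $1-n/N^2-1/N\ge1/2$, the conclusion of that lemma holds for every tile and $\|G\|_F\le N$. Work on this event. Call $c'\in\mathcal C$ *good* for tile $b$ if $v=c'-\bar c_b$ satisfies (13). Since $e^{-h_b}<1/2$, the point $c_b$ is good. The points that are not good have $\mu_b$-mass at most $2e^{-h_b}$.

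Let $f_b(c')=\|G(Hc'-U_b)S_b\|_F^2$. Expanding $Hc'-U_b=Hv-E_b$ and using $\tau s_b\le\eta\rho_i$, we find for good $c'$ that
$$\Big|\,f_b(c')-\|GE_bS_b\|_F^2-\|v\|_\omega^2\,\Big|\le\eta\|v\|_\omega^2+2\eta\rho_i\|v\|_\omega .$$
Also $\rho_{i+1}^2\ge(1+10\eta)\rho_i^2$. So every good $c'$ outside the outer ball satisfies
$$f_b(c')-f_b(c_b)\ge(1-3\eta)\rho_{i+1}^2-(1+3\eta)\rho_i^2\ge\eta\rho_i^2\ge N^{-3}. \tag{10}$$

Form the message that uses these positions, $D'=GD$, and the corresponding columns of $A$. Columns of $GU_b$ and $GHc'$ have norm at most $N^2$, so the entry bound in Step 2 holds. Rounding moves each vector by at most $N^{-8}$, and the weights $1/(mj_b\pi(t_{b,l}))$ sum to at most $N$. Thus $f_b\le4N^5$ and $|\tilde f_b-f_b|\le5N^{-5}$ on $\mathcal C$.

Let $T_b$ be $\tilde f_b(c_b)$ rounded up to the grid. Then $c_b\in F_b$, and by (10) every good point of $F_b$ lies in the outer ball. Therefore
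$$\mu_b(F_b)\le e^{1-h_b/2}+2e^{-h_b}\le5e^{-h_b/2}.$$
By Lemma III.3 and (5), this message has
$$J+J'\le\sum_bj_b(1+10\bar k_b)\le\frac{2\Lambda_1}{\tau^2}(n+10\sigma)+\frac{22k\Lambda_1}{r\tau^2}\sum_bh_b .$$

Keep only this message in (8) and take logarithms. By (7) and the choice of $r$,
$$\frac12\sum_bh_b\le\log4+n\log5+C_0\log N\Big(rp+\frac{2\Lambda_1}{\tau^2}(n+10\sigma)\Big)+\frac14\sum_bh_b .$$
Rearranging proves (9).

*Step 5: the cover.* Draw $c_1,\dots,c_n$ successively, each from $\mu_b$ conditioned on its inner ball. The result is admissible, and its law is $Q(c)\prod_be^{h_b-1}\le e^{h_0}Q(c)$. Hence the admissible sequences have $Q$-mass at least $e^{-h_0}$.

By (6), each admissible sequence satisfies $\|\Psi(c)-\mathrm{av}(U)\|_2^2\le\sum_b(2us_b)^2\le8u^2$. So the image of $Q$ under $\Psi$ gives mass at least $e^{-h_0}$ to the open ball of radius $3u$ about every $\mathrm{av}(U)$. A $6u$-separated set of such points has at most $e^{h_0}$ elements, and a maximal one is a $6u$-cover. ∎

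### A. Proof of Theorem II.1

Fix $(D,A)\in\mathcal F$ and put
$$U=DA,\qquad\Delta=|\mathcal Px^*-U|,\qquad\sigma=\|A\|_0/m.$$
Define $\widehat U,\widehat\Delta,\widehat\sigma$ in the same way from $(\widehat D,\widehat A)$, and let $\xi=y-x^*$.

The difference $\widehat U-U$ has a factorization in $\mathcal F_{2p,2k}$ with $m(\sigma+\widehat\sigma)$ nonzero coefficients. Put $F=4kp+n+\sigma+\widehat\sigma\le7N^2$. With $W$ as in Lemma III.4, optimality in (4) gives
$$\widehat\Delta^2+\lambda\widehat\sigma-\Delta^2-\lambda\sigma\le2\langle\xi,\mathrm{av}(\widehat U-U)\rangle\le2W(\widehat\Delta+\Delta)\sqrt F. \tag{11}$$
The right side is at most $\frac\varepsilon3(\widehat\Delta^2+\Delta^2)+6W^2F/\varepsilon$. Setting $Z=(6W^2/\varepsilon-\lambda)_+$, we obtain
$$(1-\tfrac\varepsilon3)\widehat\Delta^2\le(1+\tfrac\varepsilon3)\Delta^2+\lambda(4kp+n+2\sigma)+7N^2Z .$$

For suitable $\Lambda$, Lemma III.4 gives $\mathbb EZ\le\lambda/N^2$. Since $\mathrm{df}(A)\ge2$, it follows that $\mathbb E\widehat\Delta^2\le(1+\varepsilon)\Delta^2+12\lambda\,\mathrm{df}(A)$. By (3), $\|\widehat x-x^*\|_2\le\widehat\Delta$.

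Without the penalty, (11) holds with $\sigma$ and $\widehat\sigma$ both replaced by $kn$, and the rest is unchanged. ∎

### B. Proof of Corollary II.1

Now let $\Delta^2=\mathrm K(\mathcal Px^*,e^U)/m$, and define $\widehat\Delta$ likewise. Optimality bounds the left side of (11) by $\langle\xi,\mathrm{av}(\widehat U-U)\rangle$.

For each scalar $x\ge0$, the function $a\mapsto\mathrm K(x,e^a)$ is nonnegative and $\beta$-strongly convex on $[\log\beta,\infty)$. It is therefore at least $\frac\beta2(a-a_0)^2$ there, where $a_0$ is its minimizer on that interval. The triangle inequality gives $|\widehat U-U|\le\sqrt{2/\beta}\,(\widehat\Delta+\Delta)$.

Thus (11) holds with $W/\sqrt{2\beta}$ in its last expression, and the preceding argument bounds $\mathbb E\widehat\Delta^2$. Finally, $\mathrm K(x^*,\widehat x)\le\widehat\Delta^2$ because $\mathrm K$ is convex in its second argument. ∎

### C. Proof of Theorem II.2

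Write $X=X_{\max}$ and $\mathcal X=\mathcal X_{p,k}$.

*Upper bound.* The zero estimator has per-pixel risk at most $X^2$. If $X\ge1$, let $\widehat x$ be a nearest point to $y$ in the closure of $\mathcal X$. As in (11), $\|\widehat x-x^*\|_2\le2W\sqrt{4kp+n+2kn}$, and Lemma III.4 gives the claim.

Suppose $X<1$. For $x\in\mathcal X$, the points of $\mathcal X$ within distance $\rho$ of $x$ lie in $x+\rho\,\mathcal K_{2p,2k,2kn}$. By Lemma III.1 with $u=1/4$, they are covered by $e^{h}$ balls of radius $\rho/2$ centered in $\mathcal X$, where $h\preceq k(p+n)$. Starting from $\rho=X\sqrt N$ and halving $\lceil\log_2\sqrt N\rceil$ times gives a net $\mathcal Z$ of radius $X$ with $\log\#\mathcal Z\preceq k(p+n)$.

For $\|v\|_\infty\le X$, the inequality $e^a-1-a\le a^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\frac{\langle\xi,v\rangle-\|v\|_2^2/4}{4X}\Big)\le1 .$$
By Jensen's inequality, the maximum of $\langle\xi,v\rangle-\|v\|_2^2/4$ over $v\in\mathcal Z-x^*$ has mean at most $4X\log\#\mathcal Z$. Let $\widehat x$ be a nearest point to $y$ in $\mathcal Z$. Comparing it with the net point nearest to $x^*$ yields
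$$\mathbb E\|\widehat x-x^*\|_2^2\le2X^2+16X\log\#\mathcal Z\preceq Xk(p+n).$$

*Lower bound.* Suppose $V_1,V_2,\dots$ are disjoint pixel sets and $\mathcal X$ contains $\sum_l\theta_l\mathbf 1_{V_l}$ for all $\theta_l\in[0,X]$. Draw the $\theta_l$ independently and uniformly from $\{X/2,\,X/2+\delta_l\}$, where $\delta_l=\frac14\min\{X,\sqrt{X/\#V_l}\}$. The two laws of the counts on $V_l$ have divergence at most $1/8$. Le Cam's two-point bound, applied to each $l$, gives
$$NR^*\ge c\textstyle\sum_l\min\{X,\ X^2\,\#V_l\}. \tag{12}$$

First take $q=\lfloor k^{1/d}\rfloor$ and $g=\lceil w/q\rceil$. Let the $V_l$ be cubes of side $g$, with $\lfloor Mw/(2g)\rfloor$ along each axis and corners spaced $2g$ apart. A patch meets at most $q^d\le k$ cubes. The indicator of a cube has at most $(w+g-1)^d\le p$ nonzero patches, and we take these as a fixed dictionary. There are at least $N/(4g)^d$ cubes, and $g^d\le4^dm/k$. So (12) gives $R^*\ge cX\min\{k/m,X\}$.

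Next take $g=\lfloor p^{1/d}/2\rfloor\ge w$. Let the $V_l$ be the residue classes modulo $g$ in $\{0,\dots,Mw-1\}^d$. An image constant on these classes has at most $(g+w)^d\le p$ distinct patches, counting those that wrap around, so it lies in $\mathcal X_{p,1}$. There are $g^d\ge p/4^d$ classes, each of size at least $N/(2g)^d$. So (12) gives $R^*\ge cX\min\{p/N,X\}$. The two bounds together prove the claim. ∎

### D. Proof of Proposition II.1

We use the non-rigidity theorem of Dvir and Liu [15, Thm. 1.4]. It gives $c_0>0$ with the following property. For every abelian group of sufficiently large order $\nu$, each complex matrix $(f(i+t))_{i,t}$ indexed by the group is the sum of a matrix of rank at most $r=\lceil\nu e^{-(\log\nu)^{c_0}}\rceil$ and a matrix with at most $\sqrt\nu$ nonzero entries per column.

For any image, each of the $n$ tile blocks of $\mathcal Px$ is a submatrix of such a matrix for the group $(\mathbb Z/2w\mathbb Z)^d$, of order $\nu=2^dm$. Taking real parts at most doubles the rank. Form a dictionary from the $m$ coordinate vectors and a basis of the low-rank part of each block.

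This shows that $\mathcal X_{p,k}=[0,1]^N$ for $k=2r+\lceil\sqrt\nu\rceil$ and $p=2^dm+2rn$. Since $n=m$, these values satisfy the stated inequality. Applying (12) to single pixels gives $R^*\ge c$. ∎

### E. Useful Lemmata

We use Dudley's entropy bound, Kahane's inequality, symmetrization and contraction as given in [16], together with four further published facts.

**(F1)** *Sign patterns* [17]. Any $s$ polynomials of degree at most two in $v$ real variables take at most $(Cs)^v$ sign patterns in $\{-,0,+\}^s$, with $C$ absolute.

**(F2)** *Bounded orthonormal systems* ([14]; [18, Thm. 12.32]). Let at most $N$ functions $\psi_\theta$ be orthonormal in $L^2(\pi)$, with $|\psi_\theta|^2\le L$. Draw $t_1,\dots,t_j$ independently from $\pi$. Suppose $CLs\log^4N\le j\le N^3$ for an integer $s\ge1$. Then, with probability at least $1-N^{-2}$, any $s$ or fewer columns of $(\psi_\theta(t_l)/\sqrt j)_{l,\theta}$ form a matrix of squared operator norm at most $2$.

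**(F3)** *Dual Sudakov inequality* [16, Sec. 3.3]. Let $\|\cdot\|_*$ be a norm on a Euclidean space with standard Gaussian vector $g$. The Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|_*)^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$.

**(F4)** *Chaos processes* [13, Thm. 3.1]. Let $\mathcal Y$ be a set of matrices with $m$ rows and Frobenius norm at most $5$. Let $\gamma=\int_0^{10}\sqrt{\log\mathcal N(\mathcal Y,\|\cdot\|_{\rm op},\delta)}\,d\delta$ be its entropy integral, and suppose $\zeta=(\gamma+\sqrt{\log N})/\sqrt r\le1$. If $G$ is $r\times m$ with independent centered Gaussian entries of variance $1/r$, then with probability at least $1-N^{-3}$,
$$\sup_{Y\in\mathcal Y}\big|\|GY\|_F^2-\|Y\|_F^2\big|\le C\zeta .$$
This is the cited theorem for the matrices $r^{-1/2}I_r\otimes Y^T$. Their Frobenius radius is at most $5$, their operator radius is at most $5/\sqrt r$, and their $\gamma_2$ functional is at most $C\gamma/\sqrt r$.

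**Lemma III.2.** *Let $\mathcal C$ be a finite set, and let $\nu$ be a measure of mass at most one on $n$-tuples $F$ of subsets of $\mathcal C$. There is a probability $Q\ge\frac12(\#\mathcal C)^{-n}$ on $\mathcal C^n$ such that, for every $c\in\mathcal C^n$,*
$$\Phi_Q(c):=\sum_{F:\ c_b\in F_b\ \forall b}\ \frac{\nu(F)}{\prod_bQ(F_b\mid c_1,\dots,c_{b-1})}\le2 .$$

*Proof:* Discard tuples with an empty component and put the missing mass on $(\mathcal C,\dots,\mathcal C)$. This can only increase $\Phi_Q$.

For fixed $F$, the function $Q(c)\prod_b\mathbf 1\{c_b\in F_b\}/Q(F_b\mid c_1,\dots,c_{b-1})$ is a probability on $\mathcal C^n$. It is the law obtained by conditioning each successive coordinate to lie in $F_b$. Hence
$$Q\longmapsto\tfrac12(\#\mathcal C)^{-n}+\tfrac12Q\,\Phi_Q$$
maps the compact convex set of probabilities $Q\ge\frac12(\#\mathcal C)^{-n}$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $Q\ge\frac12Q\Phi_Q$. ∎

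The next lemma shows that $r$ random filters, reused at $j$ positions, act like $rj$ independent measurements, up to logarithms.

**Lemma III.3.** *For $N\ge N_0(d)$ there are a probability $\pi\ge1/(mN)$ on $B$ and $\Lambda_1=C(\log N)^C$ with the following property. Let $0<\tau\le1$ and $h\ge1$, and let the integers $r,j$ satisfy*
$$r\ge\Lambda_1/\tau^2,\qquad\Lambda_1(1+h/r)/\tau^2\le j\le N^3 .$$
*Let $E$ be an $m\times m$ matrix orthogonal to the range of $H$, with $|E|\le1$. Let $k_t\ge0$ for $t\in B$, and let $\mu$ be a finitely supported probability on $\mathbb R^\Omega$.*

*Then there are positions $t_1,\dots,t_j$ with $\sum_lk_{t_l}\le10j\sum_t\pi(t)k_t$ whose sampling matrix $S$ satisfies the following. For $G$ as in (F4), with probability at least $1-N^{-2}$, all $v$ outside a set of $\mu$-mass at most $e^{-h}$ obey*
$$\big|\|G(Hv)S\|_F^2-\|v\|_\omega^2\big|\le\tau\|v\|_\omega^2,\qquad\big|\langle G(Hv)S,\,GES\rangle\big|\le\tau\|v\|_\omega. \tag{13}$$

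*Proof: Step 1: the law $\pi$.* In one dimension, pixel $i$ is covered by $\kappa(i)=\min\{i+1,2w-1-i\}$ positions. Partition each of $\{0,\dots,w-1\}$ and $\{w,\dots,2w-2\}$ into intervals $R$ according to $\lfloor\log_2\kappa(i)\rfloor$. Within one $R$, the sets of covering positions are nested intervals. Their union $J_R$ therefore satisfies $\#R\le\#J_R\le2\min_R\kappa$.

Taking products partitions $\Omega$ into $L\le(2\log_2(2w))^d$ boxes $R$. Each has a box $J_R\subseteq B$ containing all positions that cover a point of $R$. The sides of $R$ are no longer than those of $J_R$, and
$$\#J_R\le2^dm\,\omega_i\qquad(i\in R). \tag{14}$$

Let $\pi$ be the average of the uniform laws on the $J_R$. One $J_R$ equals $B$, so $\pi\ge1/(mL)\ge1/(mN)$. By (14),
$$1/(m\pi(t))\le2^dL\,\omega_i\quad\text{whenever $t$ covers $i$}. \tag{15}$$

*Step 2: the positions.* Draw $t_1,\dots,t_j$ independently from $\pi$. We have $\|(Hv)S\|_F^2=\sum_i\widehat\omega_iv_i^2$, where by (15) $\widehat\omega_i/\omega_i$ is an average of $j$ independent variables in $[0,2^dL]$ with mean one. For large enough $\Lambda_1$, Hoeffding's inequality and a union bound give, with probability at least $0.9$,
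$$\big|\|(Hv)S\|_F^2-\|v\|_\omega^2\big|\le\tfrac\tau2\|v\|_\omega^2\quad\text{for all }v. \tag{16}$$

Next, $\langle(Hv)S,ES\rangle=\langle v,z\rangle$, where $z=j^{-1}\sum_lP_{t_l}^TE_{\cdot,t_l}/(m\pi(t_l))$. The summands are centered because $E$ is orthogonal to the range of $H$. So (15) gives $\mathbb E\sum_iz_i^2/\omega_i\le2^dL/j$. Also $\mathbb E\|ES\|_F^2\le1$. By the Markov and Cauchy–Schwarz inequalities, each of the following holds with probability at least $0.9$:
$$|\langle(Hv)S,ES\rangle|\le\tfrac\tau2\|v\|_\omega\ \ \forall v,\qquad\|ES\|_F^2\le10,\qquad\sum_lk_{t_l}\le10j\sum_t\pi(t)k_t. \tag{17}$$

If $J_R$ has sides $\ell_1,\dots,\ell_d$, let $\Gamma_R=\prod_a\big(\frac1{2\ell_a}\mathbb Z/\mathbb Z\big)$. Write $\mathrm e(\cdot)$ for the complex exponential of period one, and set
$$\psi_\theta(t)=\frac{\mathbf 1\{t\in J_R\}\,\mathrm e(\theta\cdot t)}{\sqrt{\#J_R\,\pi(t)}},\qquad\theta\in\Gamma_R .$$
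The grid $\Gamma_R$ splits into $2^d$ cosets of $\prod_a(\frac1{\ell_a}\mathbb Z/\mathbb Z)$. On each coset these functions are orthonormal in $L^2(\pi)$, with $|\psi_\theta|^2\le L$.

Put $s=\lfloor j/(CL\log^4N)\rfloor\ge1$. The conclusion of (F2) holds for all $2^dL$ systems with probability at least $0.9$. Fix positions for which all five events of this step occur.

*Step 3: an operator norm bound.* Let $v_R$ be $v$ restricted to $R$ and extended by zero. Let $\widehat v_R(\theta)=\sum_iv_R(i)\,\mathrm e(-\theta\cdot i)$, and define
$$\chi_R(\theta)=\frac{|\widehat v_R(\theta)|^2}{2^dm},\qquad\|v\|_*^2=\max_{R}\max_{\theta\in\Gamma_R}\chi_R(\theta).$$
Parseval's identity and (14) give $\sum_\theta\chi_R(\theta)\le2^d\|v\|_\omega^2$. The Cauchy–Schwarz inequality and (14) give $\chi_R(\theta)\le\|v\|_\omega^2$. Thus $\|\cdot\|_*$ is the largest modulus of at most $2^dLm$ linear functionals of norm at most one. Consequently $\mathbb E\|g\|_*\le C\sqrt{\log N}$ for a standard Gaussian $g$ in $(\mathbb R^\Omega,\|\cdot\|_\omega)$.

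Let $\alpha\in\mathbb R^j$ be a unit vector. The vector $(Hv_R)S\alpha$ is the restriction to $B$ of the function
$$i\longmapsto\sum_{l:\,t_l\in J_R}\frac{\alpha_l\,v_R(i+t_l)}{\sqrt{mj\pi(t_l)}}$$
on $\mathbb Z^d$. This function is supported on $R-J_R$, whose sides are shorter than $2\ell_a$. Parseval's identity on $\Gamma_R$ therefore gives
$$\|(Hv_R)S\alpha\|_2^2\le\sum_{\theta\in\Gamma_R}\chi_R(\theta)|a(\theta)|^2,\qquad a(\theta)=\frac1{\sqrt j}\sum_l\alpha_l\psi_\theta(t_l).$$

By (F2), in each coset the $s$ largest values of $|a(\theta)|^2$ sum to at most $2$, so every other value is at most $2/s$. The sum is thus at most $2^{d+1}(\|v\|_*^2+\|v\|_\omega^2/s)$. The triangle inequality over $R$ gives some $1\le\Lambda_2\preceq1$, not depending on $\Lambda_1$, such that
$$\|(Hv)S\|_{\rm op}\le\Lambda_2\big(\|v\|_*+\|v\|_\omega/\sqrt j\big)\quad\text{for all }v. \tag{18}$$

*Step 4: the filters.* Let $\mathcal V$ be a set of at most $\lceil e^h\rceil$ vectors with $\|v\|_\omega=1$, and put
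$$\mathcal Y=\{(Hv+\epsilon E)S:v\in\mathcal V,\ \epsilon\in\{-1,0,1\}\}.$$
By (16) and (17), these matrices have Frobenius norm at most $5$.

At every radius $\delta$, the logarithm of the operator norm covering number of $\mathcal Y$ is at most $h+2$. For $\delta\ge4\Lambda_2/\sqrt j$, (18) and (F3) also bound it by $\log3+C\Lambda_2^2\delta^{-2}\log N$. Splitting the entropy integral at that radius gives $\gamma\preceq1+\sqrt{h/j}$.

Hence $\zeta\preceq r^{-1/2}+\sqrt{h/(rj)}$ in (F4). For large enough $\Lambda_1$, the deviation there is at most $\tau/2$. Polarization, (16) and (17) now give (13) on all of $\mathcal V$, with probability at least $1-N^{-3}$.

Finally, draw $\lceil e^h\rceil$ independent samples from $\mu$, independently of $G$. Since (13) is invariant under scaling and holds at $v=0$, the probability that some sample violates it is at most $N^{-3}$. For any $G$ whose violating set has mass above $e^{-h}$, some sample falls in that set with probability at least $1/2$. Such $G$ therefore have probability at most $2N^{-3}\le N^{-2}$. ∎

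**Lemma III.4.** *Let $\xi=y-x^*$ and*
$$W=W(\xi)=\sup_{(D,A)\in\mathcal F_{2p,2k},\ DA\ne0}\ \frac{|\langle\xi,\mathrm{av}(DA)\rangle|}{|DA|\,\sqrt{4kp+n+\|A\|_0/m}} .$$
*There is $a_0\preceq1+X_{\max}$ such that $\mathbb EW^2\le a_0$ and $\mathbb E(W^2-a)_+\le a/N^2$ for all $a\ge a_0$.*

*Proof:* Let $\epsilon$ be a vector of independent random signs. Lemma III.1 and Dudley's bound, truncated at radius $N^{-1/2}$, give
$$\mathbb E\sup_{z\in\mathcal K_{2p,2k,\sigma}}\langle\epsilon,z\rangle\preceq1+\int_{N^{-1/2}}^1\frac{\sqrt{4kp+n+\sigma}}{u}\,du\preceq\sqrt{4kp+n+\sigma}.$$
Summing the normalized bounds over dyadic $\sigma\in[1,4N]$ yields $\mathbb EW(\epsilon)\preceq1$.

Let $q=\lceil\log N\rceil$. Since $W$ is a seminorm, Kahane's inequality gives $\|W(\epsilon)\|_{L^{2q}}\le C\sqrt q\,\mathbb EW(\epsilon)\preceq1$. Centered Poisson variables satisfy $\|\xi_i\|_{L^{2q}}\le C(\sqrt{qX_{\max}}+q)$, and $N^{1/(2q)}\le e$. Symmetrization and contraction therefore give
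$$\|W(\xi)\|_{L^{2q}}\le2\,\big\|\max_i|\xi_i|\big\|_{L^{2q}}\,\|W(\epsilon)\|_{L^{2q}}\preceq\sqrt{1+X_{\max}} .$$
Take $a_0=e^2\|W\|_{L^{2q}}^2$. For $a\ge a_0$, we get $\mathbb E(W^2-a)_+\le a^{1-q}\,\mathbb EW^{2q}\le ae^{-2q}\le a/N^2$. ∎

## IV. Discussion

Our bounds do not conflict with the lower bounds for unrelated columns in [6], [7]. There, one atom can reproduce the noise in a whole patch and so remove $m$ units from the squared residual. Here, that atom fits only one of the $m$ patches containing each of those pixels. Lemma III.4 shows that no coordination among atoms and positions does better than about $k$ units per atom. In return, our approximation term measures the fit to all patches instead of a single tiling, which is the quantity that practical methods optimize.

The Poisson law enters Theorem II.1 only through independence and a moment bound. The same proof covers Gaussian noise, with the variance in place of $1+X_{\max}$, which is the setting of [2].

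Periodic boundaries are only a convenience. If some patches are omitted, set their coefficient columns to zero. The proof then bounds the squared error summed over the remaining patches and divided by $m$. By convexity, this controls the averaged estimate, with each pixel weighted by the fraction of its patches that are used.

The results have three limitations. First, as in [1], the optimization is nonconvex and we give no efficient algorithm. Because Lemma III.4 is uniform, however, any algorithm whose expected objective gap in (4) is $\Gamma$ obeys Theorem II.1 with an added term $3\Gamma/(2m)$. Second, the powers of $\log N$ are not optimized, so the bounds describe scaling and are not numerically useful at small patch sizes. Third, for $X_{\max}\ll1$ we prove the optimal factor $X_{\max}$ only for the net estimator of Section III-C, and not for (4).

## V. Conclusions

We proved oracle inequalities for learning a dictionary from all overlapping patches of a single noisy image and averaging the result. Up to logarithms, the dictionary costs at most $kp$ degrees of freedom, whatever the patch size. When $2^dm\le p\le N/m$, the resulting rate is minimax optimal up to logarithms and matches the rate for a known dictionary. For larger dictionaries and large $k$, the exact cost per atom remains open. It is at most $k$ up to logarithms, and Proposition II.1 shows that it can exceed every power of $\log N$.
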